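\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{paralist,amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\def\E{\mathrm{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\A{\mathcal{A}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\e{\mathbf{e}}
\def\p{\mathbf{p}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\xb{\bar{\x}}
\def\yb{\bar{\y}}
\def\wt{\widetilde{\w}}

\begin{document}

\title{Stochastic Approximation under the Polyak--{\L}ojasiewicz Condition:\\ Optimal Rates at and near Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative smooth losses whose mean satisfies the Polyak--{\L}ojasiewicz (PL) condition are a standard model of over-parameterized learning. Write $\kappa$ for the condition number, $\Delta$ for the initial excess risk, and $F_*$ for the smallest attainable risk. When $F_*=0$, stochastic gradient descent reaches accuracy $\epsilon$ with $O(\kappa^2\log(\Delta/\epsilon))$ queries. This is $\kappa$ times the cost in the convex case, and it has been open whether the loss is necessary. We determine the minimax complexity up to constant factors for every $F_*\geq0$. The answer depends on whether a sampled loss may be queried twice. First, if it may, the complexity is $\Theta(\kappa^{3/2}\log(\Delta/\epsilon)+\kappa^{3/2}\sqrt{F_*/\epsilon}+\kappa F_*/\epsilon)$. Second, if every query uses a new loss, it is $\Theta(\kappa^2\log(\Delta/\epsilon)+\kappa^2F_*/\epsilon)$. The upper bounds need no knowledge of $F_*$. The lower bounds hold for all randomized algorithms that observe values and gradients.
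\end{abstract}

\section{Introduction}
Many learning tasks are instances of the stochastic optimization problem
\begin{equation}\label{eqn:so}
\min_{\w\in\R^d}\ F(\w)=\E_{f\sim\P}[f(\w)],
\end{equation}
in which the distribution $\P$ of the loss $f$ can only be sampled. Stochastic approximation (SA) solves (\ref{eqn:so}) by querying values and gradients of sampled losses. Its quality is the excess risk $F(\wt)-F_*$ of the output $\wt$ after $T$ queries, where $F_*=\min_\w F(\w)$.

A nonnegative $L$-smooth loss obeys the self-bounding inequality $\|\nabla f\|^2\leq2Lf$ \citep{Srebro}, so the gradient noise shrinks with the risk. \citet{ZZ} turned this into fast rates for strongly convex $F$ with condition number $\kappa$. They run stochastic gradient descent (SGD) in epochs, each of which divides the excess risk by a constant and adds an error proportional to $F_*$. Epochs of fixed length $O(\kappa)$ converge linearly to the level $O(F_*)$. Epochs of doubling length, started from a good point, give $O(\kappa F_*/T)$ plus a lower-order term.

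Small risk is typical of over-parameterized models, which can interpolate the data ($F_*=0$). Their objectives are not convex, and the usual substitute for strong convexity is the PL condition \citep{Polyak,Karimi,Bassily}. SGD still converges linearly, but the known guarantee is $O(\kappa^2\log(1/\epsilon))$ queries \citep{Bassily,Khaled,Gower}. \citet{Liu} asked whether this rate can be improved. They remarked that the PL condition alone seems too weak, and obtained a faster rate under an additional assumption. To our knowledge, the question has remained open in both directions.

We settle it by using the idea of \citet{ZZ} twice. Applied to a variance-reduced gradient estimator, it gives a faster algorithm. Applied in reverse, it gives lower bounds: we build losses whose noise stays proportional to the risk at every scale, so that each halving of the risk has to be paid for separately. Our contributions are as follows (see also Table~\ref{tab:1}).
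\begin{compactitem}
\item We give an algorithm that queries each sampled loss at most twice and has expected excess risk
\[
O\left(\Delta\, e^{-cT/\kappa^{3/2}}+\frac{\kappa^3F_*}{T^2}+\frac{\kappa F_*}{T}\right).
\]
Under interpolation, this lowers the complexity from $\kappa^2\log(1/\epsilon)$ to $\kappa^{3/2}\log(1/\epsilon)$ without further assumptions on the losses.
\item We prove that all three terms are optimal, however often samples are reused. We also prove that without reuse no algorithm improves on SGD. The same argument determines the complexity of interpolating sums of $n$ losses, for every $n$.
\end{compactitem}

\begin{table}[t]
\centering
\caption{Minimax number of queries, up to constant factors.}\label{tab:1}
\medskip
\begin{tabular}{llll}
\toprule
Model & Complexity & Upper bound & Lower bound\\
\midrule
Multi-query & $\kappa^{3/2}\log\frac{\Delta}{\epsilon}+\kappa^{3/2}\sqrt{\frac{F_*}{\epsilon}}+\frac{\kappa F_*}{\epsilon}$ & Theorem~\ref{thm:upper} & Theorem~\ref{thm:multi}\\[4pt]
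Single-query & $\kappa^{2}\log\frac{\Delta}{\epsilon}+\frac{\kappa^2F_*}{\epsilon}$ & known (SGD) & Theorem~\ref{thm:single}\\[4pt]
$n$ losses, $F_*=0$ & $\kappa\sqrt{\min(n,\kappa)}\,\log\frac{\Delta}{\epsilon}$ & known if $n\leq\kappa$; Theorem~\ref{thm:upper} & Corollary~\ref{cor:sum}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
We discuss algorithms first and lower bounds second.

\subsection{Upper Bounds}
Gradient descent needs $O(\kappa\log(1/\epsilon))$ exact gradients under the PL condition \citep{Polyak,Karimi}. Linear convergence of SGD under interpolation is due to \citet{Bassily}, and more general noise conditions are treated by \citet{Khaled} and \citet{Gower}. For nonnegative smooth losses, the analysis of \citet{Khaled} gives $O(\kappa^2\log(1/\epsilon)+\kappa^2F_*/\epsilon)$. \citet{Liu} recover $O(\kappa\log(1/\epsilon))$ under an ``aiming'' condition, which asks the negative gradient to point toward the nearest minimizer.

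The recursive gradient estimator that we use comes from \citet{SARAH} and \citet{SPIDER}. With it, \citet{PAGE} minimize a PL average of $n$ losses in $O((n+\kappa\sqrt n)\log(1/\epsilon))$ queries. For expectations they assume a uniform variance bound $\sigma^2$, and $n$ is replaced by $\sigma^2/(\mu\epsilon)$, where $\mu$ is the PL constant. \citet{Fatkhullin} study a multistage version.

\subsection{Lower Bounds}
Non-convex lower bounds rest on chains of coordinates that must be discovered one at a time \citep{Carmon}. \citet{Arjevani} made these chains stochastic, and distinguished oracles by the number of queries allowed per sample. For convex interpolating problems, fresh and stored samples are compared by \citet{Novoselov} in a federated setting.

Under the PL condition, \citet{Yue} proved an $\Omega(\kappa\log(1/\epsilon))$ bound for deterministic methods, using a chain with geometrically shrinking links. For finite sums, \citet{Bai} proved $\Omega(n+\kappa\sqrt n\log(1/\epsilon))$ under mean-squared smoothness, and \citet{Peng} obtained tight bounds when every component is smooth. For gradient oracles with bounded variance, \citet{Masiha} proved $\Omega(L\sigma^2/(\mu^2\epsilon))$, and \citet{Ou} treat heavy tails. These problem classes do not require nonnegative losses with small risk.

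\section{Our Results}
This section states the model, the algorithm and the lower bounds. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line.

\subsection{Assumptions}
\begin{ass}\label{ass:1}
Almost surely, $f\geq0$ on $\R^d$.
\end{ass}
\begin{ass}\label{ass:2}
Almost surely, $f$ is $L$-smooth: $\|\nabla f(\w)-\nabla f(\w')\|\leq L\|\w-\w'\|$ for all $\w,\w'\in\R^d$.
\end{ass}
\begin{ass}\label{ass:3}
The mean $F$ is finite, $F(\mathbf 0)-F_*\leq\Delta$, and the PL condition holds:
\begin{equation}\label{eqn:pl}
\|\nabla F(\w)\|^2\geq2\mu\,(F(\w)-F_*),\quad\forall\w\in\R^d.
\end{equation}
\end{ass}

A \emph{query} at $\w$ returns $f(\w)$ and $\nabla f(\w)$. In a \emph{single-query} algorithm, $f$ is a new independent draw each time. A \emph{multi-query} algorithm may also query losses drawn earlier. In both models the query points and the output are arbitrary measurable functions of the past answers and a random seed.

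\paragraph{Remark 1} Three points about this setting are used below.
\begin{compactitem}
\item The condition number is $\kappa=L/\mu\geq1$. In the upper bounds we take $\kappa$ to be an integer, which at most doubles $L$.
\item If $F_*=0$, then almost every loss vanishes at a given minimizer of $F$. This is interpolation.
\item Smoothness gives $0\leq f(\w-\nabla f(\w)/L)\leq f(\w)-\|\nabla f(\w)\|^2/(2L)$, that is,
\begin{equation}\label{eqn:self}
\|\nabla f(\w)\|^2\leq2Lf(\w).
\end{equation}
\end{compactitem}

\subsection{A Faster Algorithm}
\subsubsection{Epoch Variance Reduction (Epoch-VR)}
By (\ref{eqn:self}), an average of $B$ gradients at $\w$ has mean squared error at most $2LF(\w)/B$. If $F_*=0$ and $B=4\kappa$, then (\ref{eqn:pl}) bounds this by $\|\nabla F(\w)\|^2/4$. Thus a batch of size $O(\kappa)$ can play the role of the full gradient in a variance-reduced method, at every level of accuracy.

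Algorithm~\ref{alg:1} is one epoch built on this observation. Algorithm~\ref{alg:2} joins the two schedules of \citet{ZZ}: epochs of fixed size remove the initial error, and epochs of doubling size reduce the error caused by $F_*$.

\begin{algorithm}[t]
\caption{Epoch$(\w,B,M)$}\label{alg:1}
\begin{algorithmic}[1]
\STATE Set $\eta=1/(2L\sqrt M)$
\FOR{$\lceil6\kappa/\sqrt M\rceil$ rounds}
\STATE Set $\w_0=\w$, and let $\g_0$ be the average of $\nabla f(\w_0)$ over $B$ new losses
\STATE $\w_1=\w_0-\eta\g_0$
\FOR{$t=1$ to $M-1$}
\STATE Draw a new loss $f$ and set $\g_t=\g_{t-1}+\nabla f(\w_t)-\nabla f(\w_{t-1})$
\STATE $\w_{t+1}=\w_t-\eta\g_t$
\ENDFOR
\STATE $\w=\w_M$
\ENDFOR
\RETURN $\w$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Epoch Variance Reduction (Epoch-VR)}\label{alg:2}
{\bf Input}: $L$, $\mu$, the budget $T$, and a cap $\bar M\in\{1,\kappa^2\}$
\begin{algorithmic}[1]
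\STATE Set $\w=\mathbf 0$, and let $B_k=2^{k+2}\kappa$ and $M_k=\min(B_k,\bar M)$ for $k\geq0$
\STATE Repeat $\w=\mathrm{Epoch}(\w,B_0,M_0)$ as many times as $T/2$ queries allow
\STATE For $k=1,2,\ldots$, set $\w=\mathrm{Epoch}(\w,B_k,M_k)$, as long as another $T/2$ queries allow
\RETURN $\wt=\w$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold and $T\geq1$. With $\bar M=\kappa^2$, Algorithm~\ref{alg:2} queries each loss at most twice, and
\[
\E[F(\wt)]-F_*\leq\frac{\Delta}{4^{\lfloor T/(168\kappa^{3/2})\rfloor}}+\frac{2^{20}\kappa^3F_*}{T^2}+\frac{2^{11}\kappa F_*}{T}.
\]
With $\bar M=1$, it is a single-query algorithm, and
\[
\E[F(\wt)]-F_*\leq\frac{\Delta}{4^{\lfloor T/(48\kappa^2)\rfloor}}+\frac{192\kappa^2F_*}{T}.
\]
\end{thm}

\paragraph{Remark 2} Making each term at most $\epsilon/3$ gives the first two rows of Table~\ref{tab:1}. Neither $F_*$ nor $\Delta$ is an input. The case $\bar M=1$ is mini-batch SGD. Its rate is known, and we include it because the same proof covers it.

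\subsubsection{Comparisons with Previous Results}
Relative to SGD, Theorem~\ref{thm:upper} saves a factor $\sqrt\kappa$ when $F_*=0$, and a factor $\kappa$ in the $1/T$ term. If $F$ is $\bar L$-smooth with $\bar L\leq L$, the bound for SGD under interpolation refines to $O(\kappa\bar\kappa\log(1/\epsilon))$ with $\bar\kappa=\bar L/\mu$. Ours is smaller whenever $\bar\kappa\gg\sqrt\kappa$, which includes the case $\bar\kappa\approx\kappa$ emphasized by \citet{Liu}.

The bounds of \citet{PAGE} grow polynomially with $n$ or with $1/\epsilon$. Under interpolation ours does neither, and it improves their finite-sum bound when $n\gg\kappa$.

For $T\geq\kappa^2$, the terms involving $F_*$ add up to $O(\kappa F_*/T)$. This is the dependence that \citet{ZZ} obtain for strongly convex $F$, here without convexity. Their method uses one query per sample and allows constraints, whereas ours uses two and is unconstrained.

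\subsection{Matching Lower Bounds}
\subsubsection{Single-Query and Multi-Query Algorithms}
Fix $L,\mu,\Delta,\epsilon>0$ and $F_*\geq0$ such that $\kappa\geq\kappa_0$ and $\Delta\geq30\epsilon$, where $\kappa_0$ is a large absolute constant. The algorithm may know all five numbers. We say that $T$ queries \emph{do not suffice} if there is a dimension $d$ in which every algorithm making $T$ queries has $\E[F(\wt)]-F_*>\epsilon$ on some instance that satisfies Assumptions~\ref{ass:1}--\ref{ass:3} and has minimal risk $F_*$.

\begin{thm}\label{thm:single}
For single-query algorithms, $T$ queries do not suffice if
\[
T\leq c\left(\kappa^2\log\frac\Delta\epsilon+\frac{\kappa^2F_*}{\epsilon}\right).
\]
\end{thm}

\begin{thm}\label{thm:multi}
For multi-query algorithms, $T$ queries do not suffice if
\[
T\leq c\left(\kappa^{3/2}\log\frac\Delta\epsilon+\kappa^{3/2}\sqrt{\frac{F_*}{\epsilon}}+\frac{\kappa F_*}{\epsilon}\right).
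\]
\end{thm}

\paragraph{Remark 3} So the suspicion of \citet{Liu} is correct for every single-query method, whatever step sizes, momentum or preconditioning it uses. It fails once a second query is allowed, and further queries to the same loss bring no more gain in the worst case.

\begin{cor}\label{cor:sum}
Suppose that $F$ is an average of $n\geq1$ losses, that the algorithm chooses which loss to query, and that $F_*=0$. Then the minimax number of queries is $\Theta(\kappa\sqrt{\min(n,\kappa)}\log(\Delta/\epsilon))$.
\end{cor}

\subsubsection{Comparisons with Previous Results}
Putting $\sigma^2=LF_*$ into the bound of \citet{Masiha} formally gives the second term of Theorem~\ref{thm:single}. However, an oracle with bounded variance need not be the gradient of a smooth nonnegative loss, and the substitution says nothing when $F_*=0$.

The closest work to Theorem~\ref{thm:multi} is that of \citet{Peng}. As they do, we hide each stage of a gated chain weakly in all the components, so that every component remains smooth. A lower bound of order $\kappa\sqrt n$ cannot simply carry over to our class, since Theorem~\ref{thm:upper} refutes it for $n\gg\kappa$. Nonnegativity limits the size of the perturbation that hides a stage, and this limit produces the exponent $3/2$.

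We also borrow the shrinking links of \citet{Yue}, and a smooth indicator of the current link in the manner of \citet{Arjevani}. The new ingredients are noise whose size follows the risk, and a chain whose links all pass through one shared block of variables.

\section{Analysis}
The upper bound combines (\ref{eqn:self}) with the standard analysis of the recursive estimator \citep{SARAH,SPIDER,PAGE}. The two lower bounds share one objective and differ in the noise.

\subsection{Proof of Theorem~\ref{thm:upper}}
The following lemma describes one epoch.
\begin{lemma}\label{lem:epoch}
If $B\geq4\kappa$ and $1\leq M\leq\kappa^2$, then $\w^+=\mathrm{Epoch}(\w,B,M)$ satisfies
\[
\E[F(\w^+)]-F_*\leq\frac{\E[F(\w)]-F_*}{4}+\frac{2\kappa F_*}{B}.
\]
\end{lemma}
Suppose that Step 2 of Algorithm~\ref{alg:2} makes $k_0$ epochs. The expected excess risk is then at most $4^{-k_0}\Delta+4\kappa F_*/B_0$. Since $B_k=2B_{k-1}$, induction shows that after epoch $k$ of Step 3 it is at most
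\begin{equation}\label{eqn:ind}
4^{-k_0}\Delta+4\kappa F_*/B_k .
\end{equation}
Let $k^\dag\geq0$ be the number of epochs in Step 3, and $B=B_{k^\dag}$. Epochs $1,\ldots,k^\dag+1$ together would cost more than $T/2$ queries.

Let $\bar M=\kappa^2$. An epoch with batch $B_k$ costs at most $(7\kappa/\sqrt{M_k})\cdot3B_k=21\max(\kappa\sqrt{B_k},B_k)$. For $k=0$ this is at most $84\kappa^{3/2}$, so $k_0\geq\lfloor T/(168\kappa^{3/2})\rfloor$. Summing geometric series gives $T/2<21(5\kappa\sqrt B+4B)$. Hence $\sqrt B>T/(420\kappa)$ or $B>T/336$, and so
\[
\frac1B\leq\frac{420^2\kappa^2}{T^2}+\frac{336}{T}.
\]
Together with (\ref{eqn:ind}), this proves the first claim.

Let $\bar M=1$. An epoch costs $6\kappa B_k$. Thus $k_0=\lfloor T/(48\kappa^2)\rfloor$ and $T/2<24\kappa B$, and (\ref{eqn:ind}) proves the second claim.

\subsection{Proof of Lemma~\ref{lem:epoch}}
Consider one round. Put $\delta_t=\E[F(\w_t)]-F_*$, $\e_t=\g_t-\nabla F(\w_t)$ and $Q=\sum_{t=0}^{M-1}\E\|\g_t\|^2$. By (\ref{eqn:self}), $\E\|\e_0\|^2\leq2L(\delta_0+F_*)/B$. Given the past, $\e_t-\e_{t-1}$ has mean zero and second moment at most $L^2\eta^2\|\g_{t-1}\|^2$. Therefore
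\begin{equation}\label{eqn:err}
\E\|\e_t\|^2\leq\frac{2L(\delta_0+F_*)}{B}+L^2\eta^2Q,\quad0\leq t<M.
\end{equation}
Smoothness of $F$ gives
\[
F(\w_{t+1})\leq F(\w_t)-\frac\eta2\|\nabla F(\w_t)\|^2-\frac\eta2(1-L\eta)\|\g_t\|^2+\frac\eta2\|\e_t\|^2.
\]
By (\ref{eqn:pl}) and $L\eta\leq1/2$,
\[
\delta_{t+1}\leq(1-\mu\eta)\delta_t-\frac\eta4\E\|\g_t\|^2+\frac\eta2\E\|\e_t\|^2.
\]
Let $q=\mu\eta M=\sqrt M/(2\kappa)\leq1/2$. Then $(1-\mu\eta)^t\in[1/2,1]$ for $t\leq M$, and $(1-\mu\eta)^M\leq e^{-q}\leq1-3q/4$. We unroll the recursion and use (\ref{eqn:err}) and $ML^2\eta^2=1/4$:
\[
\begin{split}
\delta_M&\leq\Big(1-\frac{3q}4\Big)\delta_0-\frac\eta8Q+\frac{\eta M}{2}\left(\frac{2L(\delta_0+F_*)}{B}+L^2\eta^2Q\right)\\
&=\Big(1-\frac{3q}4\Big)\delta_0+\frac{q\kappa}{B}(\delta_0+F_*)\leq\Big(1-\frac q2\Big)\delta_0+\frac q2\cdot\frac{2\kappa F_*}{B}.
\end{split}
\]
An epoch has at least $3/q$ rounds, and $(1-q/2)^{3/q}\leq e^{-3/2}<1/4$. The lemma follows.

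\subsection{The Hard Objective}\label{sec:hard}
The variable is $\w=(\y,\x_1,\ldots,\x_N)$, with all blocks in $\R^D$. Block $\x_j$ contains a narrow well, whose position is given by a secret \emph{key} $\uu_j\in\R^D$. Once the first $j-1$ blocks lie in their wells, a linear force pulls $\y$ toward the position of well $j$, and $\y$ pulls $\x_j$ along. This force is the only useful source of information about $\uu_j$, and the noise will mask it.

\paragraph{Building blocks.} Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a nondecreasing $C^\infty$ function $\phi$ with $\phi(t)=8t$ for $t\leq1/10$ and $\phi(t)=1$ for $t\geq1/4$. For $\p\in\R^D$ define
\[
h(\p)=\phi(\|\p\|^2),\qquad b(\p)=\tfrac12(\|\p\|-2)_+^2,\qquad\pi(\p)=\frac{\p}{\|\p\|}\int_0^{\|\p\|}\psi(5-t)\,dt .
\]
These functions have the following properties, with constants independent of $D$.
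\begin{compactitem}
\item The well $h$ takes values in $[0,1]$ and equals $1$ for $\|\p\|\geq1/2$. It satisfies $\langle\nabla h(\p),\p\rangle\geq0$ and $\|\nabla^2h\|\leq C$, so $\|\nabla h\|^2\leq Ch$ by (\ref{eqn:self}). If $h(\p)\leq3/4$, then $\|\nabla h(\p)\|^2=32h(\p)$. Otherwise $\|\p\|^2>3/32$.
\item The barrier $b$ is convex and $1$-smooth, and $\|\nabla b\|^2=2b$.
\item The map $\pi$ is the identity for $\|\p\|\leq4$, and $\|\pi\|\leq5$. Its Jacobian satisfies $\|\pi'\|\leq1$, and its second derivative is bounded by $C$.
\end{compactitem}

\paragraph{The objective.} Let $1\leq K\leq J$ be integers, $N=J+K$, and $r_j=2^{-j/(2K)}$. Since $1-2^{-1/K}\geq1/(2K)$,
\begin{equation}\label{eqn:tail}
\sum_{i=j}^Nr_i^2\leq2Kr_j^2\quad(j\leq N),\qquad\sum_{i=j}^Nr_i^2\geq\frac K2r_j^2\quad(j\leq J).
\end{equation}
Write $\xb_j=\x_j/r_j$ and $\yb_j=\y/r_j$, and define the following functions of $\w$:
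\begin{gather*}
h_j=h(\xb_j-\uu_j),\qquad S_j=\sum_{i<j}h_i,\qquad W_j=\psi(2-8S_j)\,\psi(4h_j-2),\\
\Lambda_j=8-\langle\uu_j,\pi(\yb_j)\rangle+\tfrac1{20}\|\pi(\xb_j)-\pi(\yb_j)\|^2 .
\end{gather*}
With the absolute constant $\gamma=1/(400\|\psi'\|_\infty)\leq1/400$, set
\begin{equation}\label{eqn:F}
V=F_*+\sum_{j=1}^Nr_j^2h_j,\qquad F=V+\sum_{j=1}^Nr_j^2\,b(\xb_j)+\frac\gamma2\|\y\|^2+\gamma\sum_{j=1}^Nr_j^2W_j\Lambda_j .
\end{equation}
The window $W_j$ vanishes outside $\A_j=\{\w:S_j\leq1/4,\ h_j\geq1/2\}$. The sets $\A_j$ are closed and pairwise disjoint. Neither $V$ nor $W_j$ depends on $\y$.

We say that a $C^2$ function $H$ has \emph{scale} $r$ if $|H|+r\|\nabla H\|+r^2\|\nabla^2H\|\leq C$ everywhere. In that case $r^2H$ is $C$-smooth. A product of two or three functions of scale at least $r$ has scale $r$.

\begin{lemma}\label{lem:F}
Suppose that $\|\uu_j\|\leq3/2$ for all $j$.
\begin{compactenum}[(i)]
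\item $W_j$ has scale $r_j$. If $\beta$ is a fixed $C^\infty$ function whose derivative has compact support, then $\beta(V/r^2)$ has scale $r$ for every $r>0$.
\item $F$ is $C$-smooth, $F\geq V$, $\min F=F_*$, and $F(\mathbf0)-F_*\leq3K$.
\item $F-F_*\leq CK\|\nabla F\|^2$ everywhere.
\end{compactenum}
\end{lemma}

\paragraph{Hiding the keys.} Now let the keys be random. Denote the queries by $\w_1,\ldots,\w_T$ and the output by $\w_{T+1}$. A point \emph{hits} $j$ if $\|\xb_j-\uu_j\|\leq1/2$. Let $\tau_j$ be the first $t\leq T+1$ such that $\w_t$ hits $j$, with $\tau_j=\infty$ if there is none.

The \emph{$j$-blind run} uses the same randomness as the true run, but $h_j$ is replaced by the constant $1$ in every formula. In each lower bound we will assign to query $t$ a \emph{charge} $I_{t,j}\in[0,\infty]$. It is a function of $\w_t$, of the values $h_i(\w_t)$, and of the randomness of the oracle, and it has two properties.
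\begin{compactitem}
\item[(a)] $I_{t,j}=0$ unless $\w_t\in\A_j$.
\item[(b)] In the $j$-blind run, for each $t\leq T+1$, some $\sigma$-field $\mathcal F_t$ determines both $\w_t$ and $\sum_{t'<t}I_{t',j}$. Whenever this sum is at most $1$, the law of $\uu_j$ given $\mathcal F_t$ is Gaussian, and at least $D-T$ eigenvalues of its covariance are at least $1/(2D)$.
\end{compactitem}
Define $m_j=(F_*+\sum_{i=j}^Nr_i^2)/r_j^2$.

\begin{lemma}\label{lem:hide}
Under (a) and (b), there is an event $\mathcal G$ of probability at least $1-N(T+1)2^{T/2}e^{-D/11}$ on which $\tau_1\leq\cdots\leq\tau_N$ and, for all $j\leq N$ and $t\leq T+1$,
\begin{equation}\label{eqn:hide}
\tau_j<\infty\ \Longrightarrow\ \sum_{t'<\tau_j}I_{t',j}>1,\qquad\qquad t<\tau_j\ \Longrightarrow\ V(\w_t)\geq m_jr_j^2 .
\end{equation}
\end{lemma}

\paragraph{Normalization.} Replacing every loss $f(\w)$ by $a_1f(a_2\w)$ multiplies risks by $a_1$, and multiplies both $L$ and $\mu$ by $a_1a_2^2$. So only $\kappa$, $\Delta/\epsilon$ and $\rho=F_*/\epsilon$ matter, and any instance with condition number at most $\kappa$ can be used. We choose units in which
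\[
\epsilon=Kr_J^2/5,\qquad F_*=\rho\epsilon .
\]
Let $\ell=\lfloor\log_2(\Delta/(15\epsilon))\rfloor$, so that $\ell\geq1$ and $\ell\geq c\log(\Delta/\epsilon)$. We always take $J\leq K\ell$. Then $F(\mathbf0)-F_*\leq3K=15\cdot2^{J/K}\epsilon\leq\Delta$. From (\ref{eqn:tail}),
\begin{equation}\label{eqn:m}
m_j\geq\frac K2\quad(j\leq J),\qquad m_j\geq\frac K2+\frac{\rho K}{10}\quad(J-K<j\leq J).
\end{equation}
If the keys have norm at most $3/2$, $\mathcal G$ occurs, and $\tau_J=\infty$, then
\begin{equation}\label{eqn:fail}
F(\w_{T+1})-F_*\geq V(\w_{T+1})-F_*\geq Kr_J^2/2=5\epsilon/2 .
\end{equation}
It is therefore enough to show that, with probability at least $1/2$, the random instance is valid and (\ref{eqn:fail}) holds. Some fixed valid instance then has expected excess risk at least $5\epsilon/4$. The dimension $D$ is chosen last, and $o(1)$ refers to $D\to\infty$, uniformly over algorithms.

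\subsection{Proof of Theorem~\ref{thm:single}}
Draw the keys independently from $\N(0,I/D)$. They all have norm at most $3/2$ with probability $1-o(1)$.

\paragraph{The losses.} We add noise that is as large as (\ref{eqn:self}) permits at risk level $V$. Let $\beta(t)=\psi(2t-1)\psi(5-t)$, which equals $1$ on $[1,4]$ and vanishes outside $[1/2,5]$. Let $k$ range over the finitely many integers with $r_N^2/4\leq4^k\leq F_*+2K$, and set
\[
f=F+\zeta,\qquad\zeta(\w)=\frac1{12}\sum_k4^k\beta\big(V(\w)/4^k\big)\sum_{l=1}^3\sin\big(\theta_{kl}+2^{-k}\langle\z_{kl},\y\rangle\big).
\]
All $\theta_{kl}$ and $\z_{kl}$ are independent. Each $\theta_{kl}$ is uniform on $[0,2\pi)$. Each $\z_{kl}$ is drawn from $\N(0,I/D)$ and is replaced by $\mathbf0$ if its norm exceeds $2$.

Averaging over $\theta$ gives $\E f=F$. Only indices with $4^k\leq2V$ contribute, so $|\zeta|\leq2V/3$ and $f\geq0$. By Lemma~\ref{lem:F}(i), the $k$th summand is $4^k$ times a function of scale $2^k$. Each point lies in the supports of at most two summands, so $f$ is $C$-smooth. The condition number is thus at most $C_0K$ for an absolute constant $C_0$. Take $K=\lfloor\kappa/C_0\rfloor$ and $J=K\ell$.

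\paragraph{An equivalent oracle.} With probability $1-o(1)$ no vector $\z_{kl}$ is replaced during $T$ draws, so we may analyze the oracle without replacement. A new loss is independent of the query point. Hence the phases $\varphi_{kl}=\theta_{kl}+2^{-k}\langle\z_{kl},\y\rangle\bmod2\pi$ are independent, uniform, and independent of the vectors $\z_{kl}$.

The value of $\zeta$ and its gradients in the blocks $\x_i$ are determined by $V(\w)$, $\nabla V(\w)$ and the phases. Given the phases, $\nabla_\y\zeta$ has law $\N(0,s^2I/D)$, where
\[
s^2=\frac1{144}\sum_k4^k\beta^2\big(V(\w)/4^k\big)\sum_{l=1}^3\cos^2\varphi_{kl}.
\]
So we may draw in advance, independently for each $t$, uniform phases $\varphi^t$ and a vector $\z^t\sim\N(0,I/D)$, and answer query $t$ using $\varphi^t$ and $\nabla_\y\zeta=s_t\z^t$. The joint law of the keys and the run is unchanged.

Recall that $V\leq F_*+2K$. If $V(\w_t)\geq r_N^2$, let $k$ satisfy $4^k\leq V(\w_t)<4^{k+1}$, and put $\xi_t=1/\sum_l\cos^2\varphi^t_{kl}$. Then
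\begin{equation}\label{eqn:s}
s_t^2\geq\frac{V(\w_t)}{576\,\xi_t}.
\end{equation}
Otherwise put $\xi_t=0$. For a uniform phase, $\E|\cos\varphi|^{-2/3}\leq\int_0^1t^{-2/3}dt=3$. Since $\varphi^t$ is independent of $V(\w_t)$, the AM--GM inequality gives $\E\xi_t\leq3^3/3=9$.

\paragraph{The charges.} Let $I_{t,j}=r_j^2/s_t^2$ if $\w_t\in\A_j$, and $I_{t,j}=0$ otherwise. Property (a) is clear.

To check (b), consider the $j$-blind run, and condition on the seed, the other keys and all phases. In this run $V\geq r_j^2$, so $s_t>0$ almost surely. The key $\uu_j$ enters the loss only through the term $-\gamma r_j^2W_j\langle\uu_j,\pi(\yb_j)\rangle$. Hence the answer to $\w_t$ is determined by $\w_t$, the scalar $\langle\uu_j,\pi(\yb_j)\rangle$, and the vector
\[
A_t\uu_j+\z^t,\qquad\text{where }A_t=-\frac{\gamma r_jW_j}{s_t}\,\pi'(\yb_j)^\top\text{ and }\|A_t\|^2\leq I_{t,j},
\]
all evaluated at $\w_t$. Let $\mathcal F_t$ be generated by the conditioning above and by these scalars and vectors for the queries before $t$.

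These observations are linear in the Gaussian vector $(\uu_j,\z^1,\ldots,\z^T)$, and each linear map is determined by earlier observations. By induction, the conditional law is Gaussian, with the same covariance as if the maps had been fixed in advance. Given the vector observations alone, that covariance for $\uu_j$ is $D^{-1}(I+\sum_{t'<t}A_{t'}^\top A_{t'})^{-1}$. This is at least $I/(2D)$ when the charges sum to at most $1$. Each scalar observation subtracts a matrix of rank at most one, and there are at most $T$ of them. This proves (b).

\paragraph{Counting queries.} Suppose that $\mathcal G$ occurs and $\tau_J<\infty$. By (\ref{eqn:hide}) and (\ref{eqn:s}), every $j\leq J$ satisfies
\[
1<\sum_{t<\tau_j}I_{t,j}\leq\frac{576}{m_j}\sum_{t\leq T:\ \w_t\in\A_j}\xi_t .
\]
The sets $\A_j$ are disjoint, so $576\sum_{t\leq T}\xi_t>\sum_{j\leq J}m_j$. By Markov's inequality this has probability at most $5184\,T/\sum_{j\leq J}m_j$. By (\ref{eqn:m}),
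\[
\sum_{j\leq J}m_j\geq\frac{K^2\ell}{2}+\frac{K^2\rho}{10}.
\]
So the probability is at most $1/4$ if the constant in the theorem is small enough. Then the instance is valid and (\ref{eqn:fail}) holds with probability at least $3/4-o(1)$, as required.

\subsection{Proofs of Theorem~\ref{thm:multi} and Corollary~\ref{cor:sum}}
For the first two terms we let $\P$ be uniform on $n$ losses, and allow the algorithm to choose which one to query. Such an algorithm can simulate any multi-query algorithm by drawing indices from its seed.

\paragraph{The losses.} Draw $\vv_{j,i}\sim\N(0,nI/D)$ independently for $j\leq N$ and $i\leq n$. Let $\uu_j=\frac1n\sum_i\vv_{j,i}$, which has law $\N(0,I/D)$. With probability $1-o(1)$, we have $\|\uu_j\|\leq3/2$ and $\|\vv_{j,i}-\uu_j\|\leq3\sqrt n$ for all $i,j$. Define
\[
f_i=F-\gamma\sum_{j=1}^Nr_j^2W_j\chi_j\langle\vv_{j,i}-\uu_j,\pi(\yb_j)\rangle,\qquad\chi_j=\psi\left(\frac{V}{\sqrt n\,r_j^2}-1\right).
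\]
The average of the $f_i$ is $F$. Assume the norm bounds above. At any point at most one summand is nonzero, and then $V\geq\sqrt n\,r_j^2$. Hence $|f_i-F|\leq15\gamma\sqrt n\,r_j^2\leq V$, and $f_i\geq0$. By Lemma~\ref{lem:F}(i), $\chi_j$ has scale $n^{1/4}r_j\geq r_j$, so $f_i$ is $C\sqrt n$-smooth. The condition number is at most $C_1K\sqrt n$ for an absolute constant $C_1$. Put $\kappa'=\kappa/(2C_1)$.

\paragraph{The charges.} Let $I_{t,j}=0$ if $\w_t\notin\A_j$. For $\w_t\in\A_j$, let $I_{t,j}=2/n$ if $V(\w_t)>2\sqrt n\,r_j^2$, and $I_{t,j}=\infty$ otherwise.

Consider the $j$-blind run, and condition on the seed and on all $\vv_{j',i}$ with $j'\neq j$. The answer to a query with charge $0$ does not depend on $\vv_{j,1},\ldots,\vv_{j,n}$. Near a query to $f_i$ with charge $2/n$ we have $\chi_j=1$. The two occurrences of $\uu_j$ then cancel, so the answer depends on these vectors only through $\vv_{j,i}$, which we reveal. After a query with infinite charge we reveal all of them.

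Let $\mathcal F_t$ be generated by the conditioning and by everything revealed before query $t$. If the charges sum to at most $1$, at least $n/2$ of the vectors are unrevealed, and they remain independent with law $\N(0,nI/D)$. So $\uu_j$ is conditionally Gaussian with covariance at least $I/(2D)$, which proves (b).

\paragraph{Counting queries.} Suppose that
\begin{equation}\label{eqn:cond}
K\sqrt n\leq\kappa'\qquad\text{and}\qquad m_j>2\sqrt n\quad\text{for all }j\leq J .
\end{equation}
On $\mathcal G$, by (\ref{eqn:hide}), every query with $t<\tau_j$ and $j\leq J$ has $I_{t,j}\leq2/n$. If $\tau_J<\infty$, each of $\A_1,\ldots,\A_J$ therefore contains more than $n/2$ queries. So when $T\leq Jn/2$, the instance is valid and (\ref{eqn:fail}) holds with probability $1-o(1)$. That is, \emph{under (\ref{eqn:cond}), $Jn/2$ queries do not suffice}. It remains to obtain each of the three terms separately.

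\paragraph{First term.} For any $n\leq\kappa'/9$, take $K=\lfloor\kappa'/\sqrt n\rfloor\geq8\sqrt n$ and $J=K\ell$. Then (\ref{eqn:m}) implies (\ref{eqn:cond}), and
\begin{equation}\label{eqn:first}
Jn/2\geq c\,\kappa\sqrt n\log(\Delta/\epsilon).
\end{equation}
The choice $n=n_0:=\lfloor\kappa'/9\rfloor$ gives $c\,\kappa^{3/2}\log(\Delta/\epsilon)$.

\paragraph{Second term.} Up to a constant, this term is dominated by the first if $\rho<20$, and by the third if $\rho>\kappa'$. For $20\leq\rho\leq\kappa'$, take $J=K=\lfloor\sqrt{\kappa'/\rho}\rfloor$ and $n=\lfloor\rho K/20\rfloor^2$. Then $K\sqrt n\leq\rho K^2\leq\kappa'$, and $m_j>\rho K/10\geq2\sqrt n$ by (\ref{eqn:m}). So (\ref{eqn:cond}) holds, and $Jn/2\geq c\rho^2K^3\geq c\,\kappa^{3/2}\sqrt\rho$.

\paragraph{Third term.} This is the classical two-point argument in dimension one. Let $F_*>0$ and $\theta=\sqrt{8\epsilon/\mu}$. With probability $1/\kappa$ let $f(w)=\frac L2(w-Z)^2$, where $Z\sim\N(\pm\theta,2F_*/\mu)$, and otherwise let $f=0$. Then $F(w)=F_*+\frac\mu2(w\mp\theta)^2$, and both instances are valid.

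The Kullback--Leibler divergence between the two laws of $f$ is $8/(\kappa\rho)$, and $T$ queries involve at most $T$ losses. If $T\leq\kappa\rho/64$, Pinsker's inequality bounds the total variation distance between the two laws of the output by $1/4$. On one of the instances, the output therefore lacks the sign of the minimizer with probability at least $3/8$. Its expected excess risk is at least $\frac38\cdot4\epsilon>\epsilon$. This completes the proof of Theorem~\ref{thm:multi}.

\paragraph{The corollary.} For $n\leq n_0$, the lower bound is (\ref{eqn:first}). For $n>n_0$, repeat each of the $n_0$ hard losses $\lfloor n/n_0\rfloor$ times, and let the remaining losses be zero. This multiplies $F$ by a number in $[1/2,1]$. The condition number stays at most $\kappa$ by the definition of $\kappa'$, so after rescaling, (\ref{eqn:first}) applies with $n_0$.

For $n>\kappa$, the upper bound is Theorem~\ref{thm:upper}. For $n\leq\kappa$, run Algorithm~\ref{alg:1} with $M=n$ and with the exact gradient as $\g_0$. The proof of Lemma~\ref{lem:epoch} applies with $\e_0=\mathbf0$, and an epoch costs at most $21\kappa\sqrt n$ queries.

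\subsection{Proof of Lemma~\ref{lem:F}}
\paragraph{Part (i).} The radii $r_i$ decrease, so on $\A_j$ we have $\|\nabla S_j\|^2\leq C\sum_{i<j}h_i/r_i^2\leq C/r_j^2$. The Hessian of $S_j$ is block diagonal with norm at most $C/r_j^2$, and $h_j$ has scale $r_j$. By the chain rule, $W_j$ has scale $r_j$. In the same way, $\|\nabla^2V\|\leq C$ and $\|\nabla V\|^2\leq CV$. The derivatives of $\beta(V/r^2)$ vanish unless $V\leq Cr^2$, and there $\|\nabla V\|\leq Cr$. The chain rule gives the second claim.

\paragraph{Part (ii).} We have $0\leq\Lambda_j\leq21$, and $\Lambda_j$ has scale $r_j$. So the functions $r_j^2W_j\Lambda_j$ are $C$-smooth, and their supports are disjoint. The other terms of (\ref{eqn:F}) are separable over blocks and $C$-smooth. All terms are nonnegative, so $F\geq V\geq F_*$, with equality at $\y=\mathbf0$, $\x_j=r_j\uu_j$. Finally, $F(\mathbf0)-F_*\leq2K+21\gamma\leq3K$.

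\paragraph{Part (iii).} Fix $\w$ and put $G=\|\nabla F(\w)\|$. Let $a$ be the index with $\w\in\A_a$. If there is none, read all terms with subscript $a$ as zero. Denote by $\nabla_1\Lambda_i$ and $\nabla_2\Lambda_i$ the gradients of $\Lambda_i$ in $\yb_i$ and in $\xb_i$. Their norms are at most $5/2$ and $1$. Differentiating (\ref{eqn:F}) gives
\begin{align}
\nabla_\y F&=\gamma\y+\gamma r_aW_a\nabla_1\Lambda_a,\label{eqn:gy}\\
\nabla_{\x_i}F&=r_i\big(\alpha_i\nabla h(\xb_i-\uu_i)+\nabla b(\xb_i)+\gamma W_i\nabla_2\Lambda_i\big),\qquad\alpha_i=1+\gamma\frac{r_a^2}{r_i^2}\Lambda_a\frac{\partial W_a}{\partial h_i}.\label{eqn:gx}
\end{align}
The derivative $\partial W_a/\partial h_i$ vanishes for $i>a$, and its absolute value is at most $8\|\psi'\|_\infty$ for $i\leq a$. Hence $\alpha_i\geq1/2$. Because $\|\uu_i\|\leq3/2$, the vectors $\nabla h(\xb_i-\uu_i)$ and $\nabla b(\xb_i)$ are never both nonzero. Let $j$ be the first index with $h_j>3/4$, and let $j=N+1$ if there is none.

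\emph{Step 1: the blocks before $j$.} For $i<j$, we have $\nabla b(\xb_i)=\mathbf0$ and $\|\nabla h(\xb_i-\uu_i)\|=\sqrt{32h_i}$. If $W_i\neq0$, then $h_i\geq1/2$, so $\|\gamma W_i\nabla_2\Lambda_i\|\leq\frac14\sqrt{32h_i}$. In either case (\ref{eqn:gx}) gives $\|\nabla_{\x_i}F\|^2\geq2r_i^2h_i$. Thus
\begin{equation}\label{eqn:before}
\sum_{i<j}r_i^2h_i\leq G^2/2 .
\end{equation}

\emph{Step 2: if $j\leq N$, then $r_j\leq CG$.} If $S_j\geq1/8$, this follows from (\ref{eqn:before}). Otherwise $a=j$ and $W_j=1$, and there are three cases.
\begin{compactitem}
\item If $\|\yb_j\|\geq4$, then (\ref{eqn:gy}) gives $G\geq\frac32\gamma r_j$.
\item If $\|\xb_j\|\geq4$, then (\ref{eqn:gx}) gives $G\geq(2-\gamma)r_j$.
\item Otherwise $\pi$ is the identity near $\xb_j$ and $\yb_j$. So $\nabla_2\Lambda_j=(\xb_j-\yb_j)/10$ and $\nabla_1\Lambda_j=-\uu_j-\nabla_2\Lambda_j$. The gradients of $h$ and $b$ in (\ref{eqn:gx}) have nonnegative inner product with $\xb_j-\uu_j$, the latter because $\uu_j$ minimizes the convex function $b$. Therefore
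\[
\begin{split}
\langle\nabla_\y F,\yb_j-\uu_j\rangle+\langle\nabla_{\x_j}F,\xb_j-\uu_j\rangle
&\geq\gamma r_j\Big(\|\yb_j-\uu_j\|^2+\tfrac1{10}\|\xb_j-\yb_j\|^2\Big)\\
&\geq\frac{\gamma r_j}{11}\|\xb_j-\uu_j\|^2\geq\frac{3\gamma r_j}{352}.
\end{split}
\]
The left side is at most $8G$ by the Cauchy--Schwarz inequality.
\end{compactitem}

\emph{Step 3: summing the terms.} If $a$ exists, then $a\leq j$, since $S_a\leq1/4$. If $a<j$, then $h_a\geq1/2$ and (\ref{eqn:before}) give $r_a\leq G$. If $a=j$, Step 2 applies. So $r_a\leq CG$ in all cases.

It follows that the last sum in (\ref{eqn:F}) is at most $CG^2$, and by (\ref{eqn:gy}) that $\|\y\|\leq CG$. Whenever $\nabla b(\xb_i)\neq\mathbf0$, equation (\ref{eqn:gx}) gives $r_i\|\nabla b(\xb_i)\|\leq\|\nabla_{\x_i}F\|+\gamma r_iW_i$. Only $W_a$ can be nonzero, so $\sum_ir_i^2b(\xb_i)\leq CG^2$. Finally, (\ref{eqn:before}), (\ref{eqn:tail}) and Step 2 give
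\[
V-F_*\leq\frac{G^2}2+\sum_{i=j}^Nr_i^2\leq CKG^2 .
\]
Adding the four bounds proves (iii).

\subsection{Proof of Lemma~\ref{lem:hide}}
A scalar Gaussian $X$ with any mean and with variance at least $1/(2D)$ satisfies $\E e^{-DX^2}\leq2^{-1/2}$. Let $\uu$ be a Gaussian vector as in (b), and let $\p$ be fixed. Diagonalizing the covariance gives
\[
\Pr\big[\|\uu-\p\|\leq1/2\big]\leq e^{D/4}\,\E e^{-D\|\uu-\p\|^2}\leq e^{D/4}2^{-(D-T)/2}\leq2^{T/2}e^{-D/11}.
\]
By (b), this bounds the probability that, in the $j$-blind run, $\w_t$ hits $j$ while $\sum_{t'<t}I_{t',j}\leq1$. Let $\mathcal G$ be the event that this happens for no pair $(j,t)$. A union bound gives the stated probability.

Near a point that does not hit $j$, the function $h_j$ equals $1$. So the true run and the $j$-blind run have the same answers and charges before time $\tau_j$, and the same point at time $\tau_j$. On $\mathcal G$, this proves the first implication in (\ref{eqn:hide}).

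Now let $j\geq2$ and $\tau_j<\infty$. By that implication and (a), some query before $\tau_j$ lies in $\A_j$. It has $h_{j-1}\leq1/4$, so it hits $j-1$. Hence $\tau_1\leq\cdots\leq\tau_N$. If $t<\tau_j$, then $\w_t$ hits none of $j,\ldots,N$, so $h_i(\w_t)=1$ for all $i\geq j$. This is the second implication.

\section{Conclusion and Future Work}
We have determined the query complexity of SA for nonnegative smooth losses under the PL condition, for every value of the minimal risk. Under interpolation, halving the risk costs $\Theta(\kappa^2)$ queries if each loss is used once, and $\Theta(\kappa^{3/2})$ if it can be used twice. For convex $F$, $O(\kappa)$ queries are enough.

Our lower bounds require a dimension that grows with the problem parameters, and the complexity in fixed dimension is open. We have also assumed that the problem is unconstrained and that the PL condition holds globally. It would be useful to obtain the $\kappa^{3/2}$ rate when the condition holds only in a ball around the initial point, as it does for wide neural networks.

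\end{document}
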